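# A Farey Law for the Basin of Attraction of Heavy-Ball Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum earns its square-root speedup when $\beta\to1$ while the sharpest directions take steps of order one. We ask how close to the minimizer of a given non-quadratic loss a run must then start in order to converge. The known answer is a worst case over a class of losses, and is of order $1-\beta$. We show that for a fixed scalar analytic loss, under a nondegeneracy condition, the answer is arithmetic. If $N^N=1/(1-\beta)$, the squared radius is asymptotically an explicit multiple of the distance from the rotation number of the iteration to the next fraction with denominator at most $N$. For a typical step size the radius is therefore of order $\log\log\frac1{1-\beta}\big/\log\frac1{1-\beta}$, and we find its limit law. We verify the condition for several standard losses, including the rare-class logistic loss at almost every signal strength. As a consequence, the warm-start assumption that Everett and Paquette make for sparse logistic regression is false.

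## 1 Introduction

On a quadratic, heavy-ball momentum converges from every start once it is linearly stable (Polyak, 1964). Everett and Paquette (2026) use this to show that momentum raises the critical batch size of a least squares vocabulary. The full gain needs $\beta$ near one and a per-step curvature of order one for the frequent tokens. However, their model of the readout layer, logistic regression with a rare class, is not quadratic. In the same regime, which they call the *curvature window*, they locate its linear stability ceiling. They then assume that, below this ceiling, convergence holds from a ball whose radius is independent of the dimension.

We ask what the radius really is. In the noiseless part of the window, the signal coordinate of their model follows, to leading order, heavy ball on the strictly convex loss

$$L_r(x)=e^{rx+x^2/2}-rx,\tag{1}$$

where $r>0$ is the signal strength. This loss stays fixed while $\beta\to1$, so worst-case constructions, which adapt the loss to $\beta$, do not decide the question. Our contributions are:

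- We determine the radius to leading order, with its constant, for nondegenerate scalar analytic losses (Theorem 1). It is set by a gap in the Farey sequence, and an attracting cycle sits at its edge.
- We prove nondegeneracy for concrete losses, including (1) for almost every $r$ (Theorem 2). This needs lower bounds on exponentially small resonances of unbounded order, which we obtain from Galois conjugation.
- We show that the warm-start assumption fails for the full five-variable drift recursion, at almost every signal strength and step size (Theorem 3).

## 2 Related Work

**Cycles and initialization.** Heavy ball can cycle on strongly convex losses (Lessard et al., 2016), and cycles rule out worst-case acceleration (Goujaud et al., 2025), even in one dimension (Fotopoulos et al., 2026). The closest result to ours is that of Liu et al. (2026). At a fixed step size, they show that the attraction radius guaranteed over all strongly convex losses with a given Hessian Lipschitz constant is $\Theta(1-\beta)$. Their extremal loss depends on $\beta$. For a fixed analytic loss we find a far larger radius, which still vanishes.

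**Modified energies.** Muehlebach and Jordan (2021) study momentum through the modified energy of a symplectic integrator. For a class of analytic losses, Orvieto (2026) proves convergence from a fixed ball when the step size shrinks logarithmically, and shows that the logarithm is needed for the class as a whole. Our step size does not shrink, and both of our bounds concern one prescribed loss.

**Weakly damped area-preserving maps.** Periodic orbits of such maps persist as attractors under weak damping (Arrowsmith et al., 1993), and many attractors are seen numerically (Feudel et al., 1996). For a fixed resonance, the size of its islands and the damping it tolerates are well studied (Simó and Vieiro, 2009, 2010; Bartuccelli et al., 2012). Everett and Paquette also name resonances as a possible obstacle to proving their assumption. We know of no earlier asymptotic formula for the basin, which involves resonances whose order diverges as the damping vanishes.

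**Borrowed tools.** We use Lindstedt series, an iteration in the style of Nekhoroshev (1977), the radially displaced curve of Birkhoff and Lewis (1934), and the exit argument of Ważewski (1947). Recursions with positive coefficients like (4) appear for the semi-standard map of Greene and Percival (1981). The Farey statistics are due to Hall (1970) and Kargaev and Zhigljavsky (1997).

## 3 Heavy Ball Near a Minimizer

**The iteration.** Let $L$ be real analytic on an interval around $0$, with $L'(0)=0<L''(0)$. Write

$$f(x):=\frac{L'(x)}{L''(0)}=x+g(x),\qquad g(x)=\sum_{n\ge2}f_nx^n .$$

We assume throughout that $(f_2,f_3)\ne(0,0)$. With damping $\varepsilon:=1-\beta$ and per-step curvature $\lambda\in(0,4)$, heavy ball is

$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\lambda f(x_k).\tag{2}$$

When momentum is a moving average with learning rate $\eta$, we have $\lambda=\eta\varepsilon L''(0)$. The minimizer is linearly stable for all small $\varepsilon>0$.

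**The radius.** A run starts *at rest* if $x_{-1}=x_0$. We study

$$\rho(\lambda,\varepsilon):=\sup\{s:\text{ every run started at rest with }|x_0|<s\text{ converges to }0\}.$$

**Rotation and twist.** Define $\nu\in(0,\pi)$ by $\lambda=4\sin^2(\nu/2)$, and let $\alpha:=\nu/2\pi$. Without damping, infinitesimal oscillations turn by the angle $\nu$ per step. The dependence of this angle on the amplitude is measured by the *twist*

$$\tau:=\tan\frac\nu2\,\Bigl(3f_3-4f_2^2+\frac{2f_2^2}{3-\lambda}\Bigr),\tag{3}$$

which has at most one zero. The *twist side* of $\alpha$ is the right if $\tau>0$ and the left if $\tau<0$.

**Resonance coefficients.** Put $a_1=1$ and, for $j\ge2$,

$$b_j:=[z^j]\,g\Bigl(\sum_{i<j}a_iz^i\Bigr),\qquad a_j:=\frac{b_j}{D_j},\qquad D_j:=\frac{\sin\frac{(j-1)\nu}2\,\sin\frac{(j+1)\nu}2}{\sin^2\frac\nu2}.\tag{4}$$

For a reduced fraction $m/q\in(0,1)$ with $q\ge5$, let $c_{m/q}$ be $b_{q-1}$ at $\nu=2\pi m/q$. We call $L$ *nondegenerate* if

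$$\sum_{m/q:\ 5\le q\le Q}\log^-|c_{m/q}|=o(Q^3\log Q),\tag{5}$$

where $\log^\pm:=\max(0,\pm\log)$. Roughly, most coefficients must be at least $q^{-o(q)}$.

## 4 Main Results

### 4.1 Resonance against damping

We begin with the heuristic picture. An undamped run started at rest at $x_0$ has rotation number about $\alpha+\tau x_0^2/(2\pi(4-\lambda))$. Where this equals $m/q$, the discretization errors of successive steps add coherently. They can feed energy to the oscillation at a relative rate of roughly $|x_0|^{q-2}$, while damping removes it at rate $\varepsilon$.

Fractions with denominators up to $q$ are about $q^{-2}$ apart, so the first one is met at $|x_0|\approx1/q$. It can hold the iterate when $q^{-q}$ exceeds $\varepsilon$. We therefore define $N$ by

$$N^N=\frac1\varepsilon,\qquad\text{so that}\qquad N\sim\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

Let $\gamma_N$ be the distance from $\alpha$ to the nearest fraction on its twist side with denominator at most $N$.

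### 4.2 The Farey law

**Theorem 1 (Farey law).** *Let $L$ be nondegenerate, and let $\varepsilon\to0$.*

*(i) For almost every $\lambda\in(0,4)$, we have $\rho=(\log\frac1\varepsilon)^{-1+o(1)}$, and the number of asymptotically stable cycles of (2) tends to infinity.*

*(ii) In Lebesgue measure on $\lambda\in(0,4)$,*

$$\frac{|\tau|}{2\pi(4-\lambda)}\cdot\frac{\rho^2}{\gamma_N}\longrightarrow1 .$$

*(iii) Outside a set of $\lambda$ of vanishing measure, (2) has an asymptotically stable cycle of amplitude comparable to $\rho$. Its period is the denominator of the fraction that defines $\gamma_N$.*

*The lower bounds on $\rho$ in (i) and (ii) do not require nondegeneracy.*

Part (ii) gives a limit law. For $\alpha$ uniform on any interval, and for either side, $N^2\gamma_N$ converges in distribution to a variable $\Xi$ with density

$$s\mapsto\frac6{\pi^2}\operatorname{Area}\bigl\{(a,b)\in[0,1]^2:\ a+b>1,\ ab<1/s\bigr\},\qquad s>0\tag{6}$$

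(Marklof, 2012, Theorem 3 and equations (34), (36)). Hence, if $\lambda$ is random with any density,

$$\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\;\rho\ \Longrightarrow\ \sqrt{\frac{2\pi(4-\lambda)}{|\tau|}\,\Xi},$$

with $\Xi$ independent of $\lambda$. The loss enters this limit only through $f_2$ and $f_3$.

### 4.3 Losses that obey the law

**Theorem 2 (Nondegeneracy).** *The following losses, centered at their minimizers, are nondegenerate.*

*(a) Every loss whose $f_n$ are nonnegative integers with $f_2\ge1$. Examples are $x^2/2+x^3/3$, for which (2) is the Hénon map, and $-x-\log(1-x)$, the negative log-likelihood of an exponential rate.*

*(b) The rare-class logistic loss $L_r$, for almost every $r>0$.*

*(c) The cross-entropy $\log(1+e^\theta)-p\theta$, for almost every $p\in(0,1)$.*

*(d) $L_0(x)+ax^2/2$ for almost every $a>0$, where $L_0$ is any analytic function with $L_0'(0)=0\le L_0''(0)$ and $L_0'''(0)\ne0$.*

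### 4.4 Logistic regression in the curvature window

Everett and Paquette reduce their logistic model to a drift recursion in five variables, recalled in Appendix G. Their Assumption 2 states that, below the linear ceiling, this recursion converges from a ball of dimension-free radius around its fixed point. None of their numbered results depends on it.

We consider their cell 7, the noiseless part of the curvature window, with class probability $p\to0$ and $\lambda^*:=\lim\eta\varepsilon p$. There the fixed point tends to the optimum.

**Theorem 3 (No dimension-free warm start).** *For almost every $(r,\lambda^*)$ with $r>0$ and $0<(1+r^2)\lambda^*<4$, the following holds along every such scaling. Each neighborhood of the optimum contains a nonconstant periodic orbit of the drift recursion for all large $d$. In particular, Assumption 2 of Everett and Paquette (2026) is false.*

Under their scaling $\varepsilon$ is a negative power of $d$. For heavy ball on the limiting signal loss (1), Theorem 1 replaces the constant radius by one of order $\log\log d/\log d$.

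## 5 Discussion and Limitations

Polyak's tuning for a vocabulary with frequency imbalance $\kappa$ has $\varepsilon\approx4/\sqrt\kappa$. For a frequent row with a nondegenerate scalar loss and a typical $\lambda$, the safe radius is then of order $\log\log\kappa/\log\kappa$. The guarantee for the whole Lipschitz-Hessian class is of order $\kappa^{-1/2}$. Inside the Farey radius the squared error decays at a rate of order $\varepsilon$ from the first step (Proposition C.1).

Theorem 1 is scalar. Its upper bound passes to any problem with an invariant line carrying such a loss, but transverse directions may shrink the basin further. The radius describes the worst start in a ball, and we do not estimate the fraction of starts that are trapped. We neglect factors $C^q$ against $q^q$, so the asymptotics should not be read as a numerical prediction at $\beta=0.99$. Even losses are degenerate, since $c_{m/q}=0$ for odd $q$. Theorem 3 concerns the drift recursion, not the random chain, and gives no rate.

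## 6 Conclusions and Future Work

With steps of order one and weak damping, the basin of heavy ball ends at the first resonance strong enough to balance the damping. Locating it is a problem of Diophantine approximation. It remains open whether every analytic loss with $f_2\ne0$ is nondegenerate, what replaces the Farey sequence in several dimensions, and how much gradient noise is needed to release a trapped run.

**AI use statement.** This paper was written by a language model. The proofs have not been machine-checked, and no numerical experiments were run.

# Appendix

## A Plan of the proofs and notation

Appendix B builds coordinates in which the undamped iteration is nearly a rotation. Appendix C proves convergence when no fraction of small denominator is in the way, and Appendix D proves trapping when one is. Appendices E, F and G prove Theorems 1, 2 and 3.

On states $\xi=(x_k,x_{k-1})$, the iteration is the map

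$$T_\varepsilon(x,y)=\bigl((1+\beta)x-\beta y-\lambda f(x),\ x\bigr),$$

with Jacobian determinant $\beta$. Let $S$ swap two coordinates, so that $ST_0S=T_0^{-1}$. Juxtaposition of maps means composition. A function is *even* or *odd* according to its parity under $S$.

For $\zeta=(z,w)\in\mathbb C^2$, $|\zeta|$ is the maximum norm and $I:=zw$ is the *action*. The point $\zeta$ is *real* if $w=\bar z$. A fraction has *order* $Q$ if its denominator is at most $Q$.

## B Normal coordinates

This section constructs one chart of fixed order, used for all uniform estimates. A second chart of order $q$ serves only to identify a Taylor coefficient.

Given a polynomial $\Omega(I)$ and an even polynomial $X(z,w)$, put

$$\mathsf R^s(z,w):=(e^{is\Omega(I)}z,\ e^{-is\Omega(I)}w),\qquad E:=X\circ\mathsf R+X\circ\mathsf R^{-1}-2X+\lambda f(X).$$

Then $\mathsf R^sS=S\mathsf R^{-s}$, and the residual $E$ is even.

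**Lemma B.1 (Lindstedt series).** *Let $\nu_0\in(0,\pi)$. In each case below there are $X=z+w+\cdots$ and $\Omega=\nu+\tau I+\cdots$, with coefficients holomorphic in $\nu$ near $\nu_0$ and real for real $\nu$, that have the stated residual.*

*(a) If $M\ge3$ and $e^{ij\nu_0}\ne1$ for $1\le j\le M+1$, then $E=O(|\zeta|^{M+1})$.*

*(b) If $\nu_0=2\pi m/q$ in lowest terms and $q\ge5$, then $E=\lambda b_{q-1}(\nu)(z^{q-1}+w^{q-1})+O(|\zeta|^q)$.*

*Proof.* We remove the terms of $E$ degree by degree. Adding $s(z^aw^b+z^bw^a)$ to $X$ changes $E$, up to higher degrees, by the same expression times

$$2(\cos j\nu-\cos\nu)=-\lambda D_j,\qquad j=|a-b|.$$

For $j\ne1$, this factor is nonzero at $\nu_0$ when $j\le M$ in case (a), and when $j\le q-2$ in case (b). Terms with $j=1$ are removed by adding $sI^b$ to $\Omega$, which changes $E$ by $-2s\sin\nu\,I^b(z+w)$ up to higher degrees.

In case (b), only $z^{q-1}+w^{q-1}$ survives below degree $q$. On $w=0$ the construction is the recursion (4), which identifies its coefficient.

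Finally, the quadratic part of $X$ is $f_2(z^2+w^2)/(3-\lambda)-2f_2I$. The equation for the $z^2w$ term then gives (3). ∎

Define the chart $\Phi:=(X\circ\mathsf R^{1/2},\,X\circ\mathsf R^{-1/2})$. It commutes with $S$ and sends real points to real states. Its linear part has the inverse

$$z=\frac{e^{i\nu/2}x-e^{-i\nu/2}y}{2i\sin\nu},\qquad w=\frac{e^{i\nu/2}y-e^{-i\nu/2}x}{2i\sin\nu}.\tag{7}$$

States at rest correspond to $z=w$, and there

$$x_0^2=(4-\lambda)\,I\,(1+O(x_0)).\tag{8}$$

Write $\hat T_\varepsilon:=\Phi^{-1}T_\varepsilon\Phi$.

**Lemma B.2 (One step and half a step).** *If $E=O(|\zeta|^n)$ with $n\ge2$, then $\hat T_\varepsilon=\mathsf R+O(|\zeta|^n+|\varepsilon||\zeta|)$ and*

$$I\circ\hat T_0-I=\Bigl[\frac{(z-w)E}{2i\sin\nu}\Bigr]\circ\mathsf R^{1/2}+O(|\zeta|^{n+2}).\tag{9}$$

*There is also a holomorphic map $H=\mathsf R^{1/2}+O(|\zeta|^n)$ with $\hat T_0SH=HS$.*

*Proof.* Substitution gives $T_0\Phi=\Phi\mathsf R-(E\circ\mathsf R^{1/2},0)$. Also $T_\varepsilon-T_0=-\varepsilon(x-y,0)$. Together with (7), these give the first two claims.

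For the last claim, put $\Psi:=(X\circ\mathsf R-E/2,\ X)=\Phi\mathsf R^{1/2}-(E/2,0)$. The definition of $E$ gives $T_0S\Psi=\Psi S$. Take $H:=\Phi^{-1}\Psi$. ∎

**Conventions.** Fix $\delta\in(0,\frac1{10}]$ and $M:=\lceil20/\delta^2\rceil$. A compact interval $\mathcal K\subset(0,\pi)$ is *regular* if, on it, $\tau\ne0$ and $e^{ij\nu}\ne1$ for $1\le j\le M+1$. Only finitely many values of $\nu$ are excluded.

Below we use the chart of Lemma B.1(a) on a complex neighborhood of a regular interval. Constants, and the meaning of "large", may depend on $L$, $\delta$ and $\mathcal K$.

## C Convergence between resonances

This section supplies the lower bound on $\rho$. We construct a quantity that the undamped map conserves up to an error much smaller than the damping.

**Proposition C.1.** *Let $N$ be large, $\varepsilon=N^{-N}$, $K:=\lfloor(1+\delta)N\rfloor$, $\nu\in\mathcal K$ and $0<I_*\le N^{-2}\log N$. Suppose that the segment $\{\alpha+\tau I/2\pi:0\le I\le I_*\}$ is at distance at least $N^{-5/2}$ from all fractions of order $K$. Then every real state with action $I_0\le(1-\delta)I_*$ satisfies $I_k\le2(1-\varepsilon/2)^kI_0$ for all $k$.*

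*Proof.* We look for an even function $J\approx I$ such that $J\circ H$ is almost even. By Lemma B.2, such a function is almost conserved.

*Step 1: domains and harmonics.* Let $s:=N^{-\delta^2}$. For $0\le n\le K+1$, put $\sigma_n:=2-n/(K+1)$ and

$$\mathcal D_n:=\{\zeta:\ |\zeta|<\sigma_ns,\ \operatorname{dist}(zw,[0,I_*])<\sigma_nN^{-3}\}.$$

On $\mathcal D_0$, $\Omega(I)/2\pi$ is within $O(N^{-3})$ of the segment in the statement. Hence

$$|\operatorname{Im}\Omega|=O(N^{-3}),\qquad|\sin(j\Omega/2)|\ge N^{-5/2}\quad(0<|j|\le K).\tag{10}$$

For $\zeta\in\mathcal D_{n+1}$, the balls of radius $N^{-5}$ about $\mathsf R^{\pm1/2}\zeta$ therefore lie in $\mathcal D_n$. Also $|H-\mathsf R^{1/2}|=O(s^{M+1})=O(N^{-20})$ on $\mathcal D_0$.

For a bounded holomorphic function $v$ on $\mathcal D_n$, define its harmonics by the Laurent expansion

$$v(\mu z,w/\mu)=\sum_j\mu^jv^{(j)}(z,w).$$

They are holomorphic on $\mathcal D_n$ and bounded by $\|v\|$, the supremum of $|v|$ on its domain. They satisfy $v^{(j)}(\mu z,w/\mu)=\mu^jv^{(j)}(z,w)$ whenever both points lie in $\mathcal D_n$.

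If $v$ is odd, then $v^{(j)}\circ S=-v^{(-j)}$. Taking $\mu=w/z$ shows that $v^{(0)}$ is also even, so $v^{(0)}=0$.

*Step 2: the iteration.* Put $J_0:=I$. Given $J_n$ on $\mathcal D_n$, define on $\mathcal D_{n+1}$

$$e_n:=J_n\circ H-J_n\circ\mathsf R^{1/2},\qquad v_n:=e_n-e_n\circ S,\qquad J_{n+1}:=-\sum_{0<|j|\le K}\frac{v_n^{(j)}}{2i\sin(j\Omega/2)} .$$

Then $J_{n+1}$ is even and is $O(|\zeta|^3)$ at the origin. Moreover

$$J_{n+1}\circ\mathsf R^{1/2}-J_{n+1}\circ\mathsf R^{1/2}S=-\sum_{|j|\le K}v_n^{(j)} .$$

Cauchy's estimate gives $\|v_n\|\le CN^{-15}\|J_n\|$, and (10) gives $\|J_{n+1}\|\le2KN^{5/2}\|v_n\|$. Thus $\|v_n\|$ and $\|J_{n+1}\|$ are at most $N^{-11(n+1)}$.

For $J:=J_0+\dots+J_K$, the terms telescope on $\mathcal D_{K+1}$:

$$J\circ H-J\circ HS=v_K+\sum_{n<K}\sum_{|j|>K}v_n^{(j)}.\tag{11}$$

*Step 3: the error near the origin.* Restrict to $\zeta\in\mathcal D_{K+1}$ with $|\zeta|<N^{-1}\log N$, and let $\mu:=sN/\log N$. Both $(\mu z,w/\mu)$ and $(z/\mu,\mu w)$ lie in $\mathcal D_{K+1}$, so $|v_n^{(j)}(\zeta)|\le\mu^{-|j|}\|v_n\|$.

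Since $(1-\delta^2)(1+\delta)>1+\delta/2$, the right side of (11) is at most $N^{-11K}+\mu^{-K}\le\varepsilon^{1+\delta/2}$. It vanishes to second order at $0$, and our region contains the polydisc of radius $N^{-2}$. By the Schwarz lemma it is at most $\varepsilon^{1+\delta/2}N^4|\zeta|^2$.

Now let $\zeta$ be real with action at most $I_*$, and evaluate (11) at $H^{-1}S\zeta$. Lemma B.2 and the evenness of $J$ give

$$|J(\hat T_0\zeta)-J(\zeta)|=o(\varepsilon)\,I.\tag{12}$$

We also have $\|J-I\|\le2N^{-11}$. Cauchy's estimate and the Schwarz lemma give $|\nabla(J-I)|\le CN^{-4}|\zeta|$ at real points with action at most $I_*+N^{-3}/2$. From here on we use only real points, and replace $J$ by its real part.

*Step 4: damping.* The linear part of $T_\varepsilon$ multiplies the quadratic form

$$W_\varepsilon(x,y):=\frac{x^2-(1+\beta-\lambda)xy+\beta y^2}{4\sin^2\nu}$$

by exactly $\beta$. By (7), $I\circ\Phi^{-1}=W_0+O(|\xi|^3)$. So $P:=J\circ\Phi^{-1}-W_0$ has $|\nabla P|=o(1)|\xi|$, and $V_\varepsilon:=W_\varepsilon+P=(1+o(1))I$.

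For states with action at most $I_*$ and for $0\le\varepsilon'\le\varepsilon$, it follows that

$$\partial_{\varepsilon'}\bigl[V_{\varepsilon'}\circ T_{\varepsilon'}-V_{\varepsilon'}\bigr]=-(1+o(1))\,I .$$

Integrating in $\varepsilon'$ and using (12), we get $V_\varepsilon\circ T_\varepsilon\le(1-\varepsilon/2)V_\varepsilon$ on these states. By induction, an orbit with $I_0\le(1-\delta)I_*$ keeps its action below $I_*$ and decays as claimed. ∎

## D Trapping at a resonance

This section supplies the upper bound on $\rho$. We define the push that a resonance gives to the amplitude, relate it to $c_{m/q}$, and show that it traps orbits when it beats the damping.

Let $\nu_0=2\pi m/q\in\mathcal K$, in lowest terms and with $q$ large. Since $\tau(\nu_0)\ne0$, the equation $\Omega(t^2)=\nu_0$ has a holomorphic solution

$$\nu=\nu(t)=\nu_0-\tau(\nu_0)t^2+O(t^4)$$

on a disc independent of $q$. This step size places the resonance at action $t^2$.

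Use the coordinates $(z,w)=(te^{u+i\phi},te^{u-i\phi})$, and allow $t$ and $\varepsilon$ to be small complex numbers. Put $e_*:=|t|^M+|\varepsilon|$. By Lemma B.2, for $|u|,|\operatorname{Im}\phi|\le2$ the map $\hat T_\varepsilon$ reads

$$u'=u+O(e_*),\qquad\phi'=\phi+\nu_0+t^2\Theta(t,u)+O(e_*),\qquad\Theta=(e^{2u}-1)\bigl(\tau(\nu_0)+O(t^2)\bigr).$$

All terms are holomorphic, $2\pi$-periodic in $\phi$ apart from $\phi$ itself, and real for real arguments.

Let $F(u,\phi)=(u+\Delta u,\phi+\Delta\phi)$ be the $q$-th iterate, with $2\pi m$ subtracted from the angle. Suppose that $|u|,|\operatorname{Im}\phi|\le1$ and that $q^2e_*$ and $q|t^2u|$ are small. Then the $q$ steps stay in the domain, and

$$\Delta u=O(qe_*),\qquad\Delta\phi=qt^2\Theta(t,u)+O(q^2e_*).\tag{13}$$

First take $\varepsilon=0$, $|t|\le q^{-\delta^2}$, $|u|\le1/q$ and $\phi$ real. Then $\Delta\phi/(qt^2)=\Theta+O(q|t|^{M-2})$, and this error is $O(q^{-18})$. By Rouché's theorem, $\Delta\phi/t^2$ has exactly one zero $u=U(t,\phi)$ in $|u|<1/q$. It is holomorphic in $t$ and is $O(q|t|^{M-2})$.

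Define the *push* $G(t,\phi)$ as the value of $\Delta u$ at $(U,\phi)$. It is holomorphic on $|t|\le q^{-\delta^2}$, and $|G|\le1$ there.

**Lemma D.1 (Leading term).** *$G$ is odd in $\phi$. For fixed $m/q$ and $t\to0$,*

$$G(t,\phi)=(-1)^m\,q\tan\frac{\nu_0}2\;c_{m/q}\,t^{q-2}\sin q\phi+O(t^{q-1}).$$

*Proof.* The swap $S$ acts as $\phi\mapsto-\phi$ and reverses $F$. So $F(U,\phi)=(U+G,\phi)$ implies $F(U+G,-\phi)=(U,-\phi)$. Uniqueness of the zero gives $G(t,-\phi)=-G(t,\phi)$.

For the expansion take $t$ real, and let $\tilde I$ be the action in the chart of Lemma B.1(b) at $\nu(t)$. The two charts have the same linear part. Hence $\tilde I=I+O(|\zeta|^3)$, and in either chart the orbit of $(U,\phi)$ has $z_k=te^{i(\phi+k\nu_0)}+O(t^2)$.

Put $\psi_k:=\phi+(k+\frac12)\nu_0$. By (9) with $n=q-1$, step $k$ changes $\tilde I$ by

$$2\tan\frac{\nu_0}2\;c_{m/q}\,t^q\bigl(\sin q\psi_k-\sin(q-2)\psi_k\bigr)+O(t^{q+1}).$$

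Sum over $0\le k<q$. The first sine always equals $(-1)^m\sin q\phi$. The second sums to zero, because $q\nmid2m$.

The endpoints of the orbit differ only by $G$ in the coordinate $u$. So the same total change also equals $2t^2(1+O(t))G$. ∎

The remainder in Lemma D.1 is not uniform in $q$. Analyticity in $t$ makes up for this. Put

$$h(t):=t^{-(q-2)}\,G(t,\pi/2q).$$

**Lemma D.2 (Size of the push).** *For large $q$ we have $|c_{m/q}|\le q^{\delta^2q}$. Moreover, with an absolute constant $C_0$, for $0<t_0\le\frac12q^{-\delta^2}$,*

$$\frac1{t_0}\int_0^{t_0}\log^-|h(t)|\,dt\le C_0\bigl(\delta^2q\log q+\log^-|c_{m/q}|\bigr).$$

*Proof.* The maximum principle gives $|h|\le q^{\delta^2q}$ on $|t|\le q^{-\delta^2}$. Lemma D.1 gives $|h(0)|\ge|c_{m/q}|$. This proves the first claim.

For the second, we may assume $c_{m/q}\ne0$. The function $v:=\log(q^{\delta^2q}/|h|)$ dominates $\log^-|h|$, so it suffices to bound its mean on $[0,t_0]$ by $C_0v(0)$.

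By the Poisson–Jensen formula on $|t|<2t_0$, $v$ is a nonnegative harmonic function plus a sum of Green functions. Harnack's inequality handles the harmonic part, and every Green function whose pole has modulus at least $3t_0/2$. Each remaining Green function is at least $\log\frac43$ at $0$, and has mean at most $1+\log8$ on $[0,t_0]$. ∎

**Proposition D.3 (Trapping).** *Let $q$ be large, $q^{-2}\le t\le q^{-3/4}$, $\nu=\nu(t)$, and*

$$0\le\varepsilon<\tfrac12\,q^{-M}\,|G(t,\pi/2q)| .$$

*(a) There is a cycle of period $q$ with action $t^2(1+o(1))$, whose points are isolated fixed points of $T_\varepsilon^q$ of index $+1$. If $\varepsilon>0$, it is asymptotically stable.*

*(b) Some run started at rest with action $t^2(1+o(1))$ does not converge to $0$.*

*Proof.* We first show that the damped push still takes both signs. For complex $|\varepsilon|\le q^{-M}$ and $|u|,|\operatorname{Im}\phi|\le1$, (13) gives

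$$\Delta u=O(q^{-10}),\qquad\Delta\phi=qt^2\bigl(\Theta+O(q^{-10})\bigr).\tag{14}$$

Cauchy's estimate gives the same error bounds for first derivatives when $|u|\le\frac12$ and $\phi$ is real.

As before, $\Delta\phi$ vanishes exactly on a graph $u=U_\varepsilon(\phi)$. Let $G_\varepsilon(\phi)$ be the value of $\Delta u$ there. Both functions are holomorphic in $(\varepsilon,\phi)$ and are $O(q^{-10})$, and $G_0=G$. The Schwarz lemma gives $|G_\varepsilon-G|\le2|\varepsilon|q^M$. Since $G$ is odd, $G_\varepsilon$ takes both signs at the given $\varepsilon$.

Replacing $\phi$ by $-\phi$ if necessary, we assume $\partial_u\Delta\phi>0$.

(a) The fixed points of $F$ correspond to the zeros of $G_\varepsilon$. These are isolated by analyticity, and by periodicity they include an upward and a downward sign change. In the coordinates $(\Delta\phi,\phi)$, the displacement field is homotopic, without new zeros, to $(G_\varepsilon(\phi),\Delta\phi)$. The two sign changes thus have opposite indices $\pm1$.

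Take the one of index $+1$. Its rotation number is $m/q$, so its period is $q$.

By (14), both eigenvalues of $DF$ at this point are near $1$, and their product is $\beta^q$. Let $\varepsilon>0$. An eigenvalue of modulus above one would be real and would give index $-1$. So either both eigenvalues lie inside the unit circle, or they are $1$ and $\beta^q$. In the second case the index equals that of the restriction to the one-dimensional center manifold. There, index $+1$ means attraction from both sides. The cycle is asymptotically stable in either case.

(b) Choose $-2\pi<\phi_-<0<\phi_+<2\pi$ with $G_\varepsilon(\phi_-)<0<G_\varepsilon(\phi_+)$. The points $(u_0,0)$ with $|u_0|\le1/q$ are at rest. Follow their $F$-orbits $(u_n,\phi_n)$ until $\phi_n$ leaves $[\phi_-,\phi_+]$.

Suppose $|u_n|$ reaches $1/q$. Over the next $q^5$ iterates, $u$ moves by $O(q^{-5})$. Meanwhile $\phi$ moves by at least $cq^{-4}$ per iterate, in the direction given by the sign of $u$, so the orbit exits. Hence the two end points of the segment exit on opposite sides, and an orbit that never exits has $|u_n|<1/q$ for all $n$.

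We claim that the starts exiting to the right form an open set. Write $(u',\phi')=F(u,\phi)$. The function $u'-(U_\varepsilon+G_\varepsilon)(\phi')$ increases with $u$ and vanishes at $u=U_\varepsilon(\phi)$. It therefore has the sign of $\Delta\phi$.

If $\phi_n=\phi_-$ before the exit, then $\phi_n\le\phi_{n-1}$, and so

$$u_n\le U_\varepsilon(\phi_-)+G_\varepsilon(\phi_-)<U_\varepsilon(\phi_-).$$

The next iterate then exits to the left. An orbit that exits to the right thus stays strictly above $\phi_-$, and nearby orbits also exit to the right.

The same argument applies to exits on the left. The segment is connected, so some orbit never exits. ∎

## E Proof of the Farey law

We combine Propositions C.1 and D.3, using Lebesgue measure in $\nu$.

**Parts (ii) and (iii).** Fix a large $A$, and then a small $\delta$. Choose finitely many regular intervals that cover $(0,\pi)$ up to measure $\delta$. Keep the $\nu$ that lie in them, at distance at least $1/N$ from their ends, and that satisfy two conditions.

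1. We have $1/A\le|\tau|\le A$. On each side of $\alpha$, the nearest fraction of order $N$ is at a distance between $1/(AN^2)$ and $A/N^2$.
2. No fraction with denominator in $[1,\delta N]\cup((1-3\delta)N,(1+\delta)N]$ lies within $2A/N^2$ of $\alpha$.

By (6), the first condition discards a set whose limiting measure tends to $0$ as $A\to\infty$. The second involves $O(\delta N^2)$ fractions, so it discards measure $O(A\delta)$, with an absolute constant.

*Lower bound.* Take $I_*:=(1-\delta)2\pi\gamma_N/|\tau|$. The segment in Proposition C.1 is at distance at least $\delta/(AN^2)$ from the fractions of order $K$. With (8), that proposition gives

$$\rho^2\ge\bigl((1-\delta)^2-o(1)\bigr)\,\frac{2\pi(4-\lambda)\gamma_N}{|\tau|}.$$

*Upper bound.* Let $m/q$ be the fraction that defines $\gamma_N$, so that $\delta N<q\le(1-3\delta)N$. Then $\nu=\nu(t)$ for some $t$ with

$$t^2=(1+o(1))\frac{2\pi\gamma_N}{|\tau|},\qquad\frac1{AN}\le t\le\frac{3A}N .$$

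Discard $\nu$ if $|h(t)|<N^{-\delta N}$. On $[0,3A/N]$ we have $|\nu'(t)|\le7A^2/N$. By Lemma D.2 and Markov's inequality, the measure discarded for one fraction is at most

$$\frac{21C_0A^3}{N^2}\Bigl(\delta+\frac{\log^-|c_{m/q}|}{\delta N\log N}\Bigr).$$

There are at most $N^2$ fractions. By (5), the total is at most $21C_0A^3\delta+o(1)$.

For the remaining $\nu$,

$$|G(t,\pi/2q)|\ge(AN)^{-(1-3\delta)N}N^{-\delta N}\ge\varepsilon^{1-\delta}>2\varepsilon q^M .$$

Proposition D.3 gives the cycle in (iii). With (8), it also gives $\rho^2\le(1+o(1))\,2\pi(4-\lambda)\gamma_N/|\tau|$.

Letting $N\to\infty$, then $\delta\to0$, and then $A\to\infty$ proves (ii) and (iii).

**Part (i).** Take $\delta=\frac1{10}$, a regular interval, and $\vartheta\in(0,\frac14)$. For almost every $\alpha$, the continued fraction convergents satisfy $q_{n+1}=q_n^{1+o(1)}$. They alternate sides, and $q_n^{-2-o(1)}\le|\alpha-m_n/q_n|\le q_n^{-2}$.

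In particular, $\alpha$ is at distance at least $N^{-2-o(1)}$ from the fractions of order $2N$. Proposition C.1 with $I_*=N^{-2-\vartheta}$ gives $\rho\ge N^{-1-\vartheta}$ for large $N$.

For the upper bound, a convergent $m/q$ on the twist side has $\nu=\nu(t)$ with $t=q^{-1+o(1)}$ and $t\le C/q$. Call $\nu$ *exceptional* for a fraction $m/q$ if $\nu=\nu(t)$ with $0<t\le C/q$ and $|h(t)|<\exp(-q^{1+\vartheta})$. By Lemma D.2, such $\nu$ have measure

$$O\Bigl(q^{-3-\vartheta}\bigl(q\log q+\log^-|c_{m/q}|\bigr)\Bigr).$$

By (5), the sum over all fractions with $2^k\le q<2^{k+1}$ is $O(k2^{-k\vartheta})$. The Borel–Cantelli lemma now shows that, for almost every $\nu$, all large convergents on the twist side satisfy

$$|G(t,\pi/2q)|\ge\exp(-q^{1+\vartheta}-2q\log q).\tag{15}$$

Each of them yields an asymptotically stable cycle for all small $\varepsilon>0$, so the number of such cycles diverges.

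Given $\varepsilon$, take the last of these convergents with $q\le N^{1-2\vartheta}$. Then $q=N^{1-2\vartheta-o(1)}$, and the right side of (15) exceeds $e^{-N}>2\varepsilon q^M$. Proposition D.3 gives $\rho\le N^{-1+2\vartheta+o(1)}$.

Finally let $\vartheta\to0$ along a sequence, and use $N=(\log\frac1\varepsilon)^{1+o(1)}$. Neither lower bound used (5). ∎

## F Lower bounds on the resonance coefficients

This section proves Theorem 2. For a general $m/q$, the terms of (4) have mixed signs and could cancel. For $m=1$ they cannot, and when the $f_n$ are integers the other $m$ are Galois conjugates of this case.

**Part (a).** The product of all the conjugates cannot be very small, and few conjugates are large. Hence few can be small.

*Step 1: the product.* With $\omega=e^{i\nu}$,

$$D_j=\omega^{1-j}\,\frac{(1-\omega^{j-1})(1-\omega^{j+1})}{(1-\omega)^2}.$$

So, for fixed $q$, the $\varphi(q)$ numbers $c_{m/q}$ are the images of $c_{1/q}$ under the automorphisms of the $q$-th cyclotomic field. At $\nu=2\pi/q$ we have $D_j>0$ for $2\le j\le q-2$. Hence $c_{1/q}>0$.

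Let $\omega$ be a primitive $q$-th root of unity, and put $\varpi:=\prod_{\ell\mid q}(1-e^{2\pi i/\ell})$, where $\ell$ runs over primes. A nonzero $1-\omega^j$ is a unit unless the order of $\omega^j$ is a power of a prime $\ell$. In that case it divides $1-e^{2\pi i/\ell}$. Thus $\varpi^2/D_j$ is an algebraic integer.

By induction in (4), $\varpi^{2(j-1)}a_j$ is an algebraic integer for $j\le q-2$, and so is $\varpi^{2q}c_{1/q}$. The norm of the latter is a nonzero integer. The norm of $\varpi$ is $\prod_{\ell\mid q}\ell^{\varphi(q)/(\ell-1)}$. Therefore

$$\sum_m\log|c_{m/q}|\ge-2q\,\varphi(q)\sum_{\ell\mid q}\frac{\log\ell}{\ell-1}\ge-o(q^2\log q),\tag{16}$$

because $q$ has $o(\log q)$ distinct prime factors.

*Step 2: large conjugates are rare.* We have $|1/D_j|\le q^2$. Comparison of (4) with the analytic solution of $\bar X=z+g(\bar X)$ gives $|c_{m/q}|\le(Cq^2)^q$ for every fraction.

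On regular intervals, Lemma D.2 gives the better bound $q^{\delta^2q}$ for large $q$. Choose these intervals to cover $(0,\pi)$ up to measure $\delta$, and note that $c_{1-m/q}=c_{m/q}$. At most $\delta Q^2+o(Q^2)$ fractions of order $Q$ are left out. Hence

$$\sum_{q\le Q}\sum_m\log^+|c_{m/q}|\le\bigl(\delta^2+2\delta+o(1)\bigr)Q^3\log Q .$$

Since $\delta$ is arbitrary and $\log^-=\log^+-\log$, this and (16) give (5).

**Parts (b), (c) and (d).** In each family, $c_{m/q}$ is essentially a polynomial in the parameter, and one value or one coefficient of that polynomial is covered by (a).

By (4), $c_{m/q}$ is a linear combination of monomials $\prod f_n^{k_n}$ with $\sum(n-1)k_n=q-2$. Only $f_2^{q-2}$ has as many as $q-2$ factors. Its coefficient is $c^*_{m/q}$, the resonance coefficient of $g=x^2$.

*Case (b).* Here $f_n=\mu_{n+1}/(n!\,\mu_2)$, where $\mu_n(r):=\mathbb E(r+Z)^n$ for a standard Gaussian $Z$. In particular $\mu_2=1+r^2$ and $\mu_3=r^3+3r$. So $(1+r^2)^{q-2}c_{m/q}$ is a polynomial in $r$ of degree at most $3q$. Its value at $r=i$ is $i^{q-2}c^*_{m/q}$.

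*Case (c).* Here $f(x)=(e^x-1)/(1+p(e^x-1))$. So $f_n$ is a polynomial in $p$ of degree $n-1$ with leading coefficient $(-1)^{n-1}$. Thus $c_{m/q}$ has degree $q-2$ in $p$. Its leading coefficient is, up to sign, the resonance coefficient of $g=x^2/(1-x)$. In this case, let $c^*_{m/q}$ denote that coefficient.

*Case (d).* Put $s:=1/(L_0''(0)+a)$. Then $c_{m/q}$ has degree $q-2$ in $s$, with leading coefficient $(L_0'''(0)/2)^{q-2}c^*_{m/q}$.

Let $y$ be the parameter $r$, $p$ or $s$, restricted to a compact interval $\mathcal J$. Factor the polynomial over its at most $3q$ roots $y_k$. In all three cases,

$$\log^-|c_{m/q}(y)|\le\log^-|c^*_{m/q}|+Cq+\sum_k\log^-\frac{|y-y_k|}{1+|y_k|}.$$

By (a), the first two terms sum to $o(Q^3\log Q)$ over the fractions of order $Q$.

Let $Y_Q(y)$ be the corresponding sum of the last terms. Each summand is bounded in $L^2(\mathcal J)$, uniformly in $y_k\in\mathbb C$. Hence $\|Y_Q\|_2\le CQ^3$, and

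$$\sum_n\bigl\|Y_{2^n}/(n8^n)\bigr\|_2^2<\infty .$$

So $Y_{2^n}=o(n8^n)$ almost everywhere. Since $Y_Q$ increases with $Q$, (5) holds for almost every $y$. ∎

## G Logistic regression

This section proves Theorem 3. We find undamped cycles on the signal line that are stable in the orthogonal directions, and continue them to the full recursion.

**The drift recursion.** We use the following consequence of Lemmas G.2 and G.3 of Everett and Paquette (2026). Let $\theta_k$ be the signal overlap. Let $\Sigma_k\succeq0$ be the $2\times2$ matrix of second moments orthogonal to the signal, and put $R_k=(\Sigma_k)_{11}$. Then

$$\theta_{k+1}=\theta_k+\beta(\theta_k-\theta_{k-1})-\mathsf f,\qquad\Sigma_{k+1}=\mathsf F\Sigma_k\mathsf F^\top+\varepsilon\,\mathsf n\,\mathbf b\mathbf b^\top,$$

$$\mathsf F=\begin{pmatrix}1-\mathsf l&-\beta\\ \mathsf l&\beta\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}-1\\1\end{pmatrix}.$$

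Here $\mathsf f$, $\mathsf l$ and $\mathsf n$ are continuous functions of $(\theta_k,R_k)\in\mathbb R\times[0,\infty)$, and $\mathsf n\ge0$. In cell 7 with $p\to0$, we have $\varepsilon\to0$ and, locally uniformly as $d\to\infty$,

$$\mathsf f\to\lambda^*(\varrho\theta-r),\qquad\mathsf l\to\lambda^*\varrho,\qquad\mathsf n\to0,\qquad\varrho:=e^{(\theta^2+R-r^2)/2}.$$

The optimum is $\theta=r$ at rest, with $\Sigma=0$. At $R=0$, the limiting map of $x=\theta-r$ is $T_0$ for the loss $L_r$, with $\lambda=(1+r^2)\lambda^*$.

*Step 1: choosing a cycle.* For almost every $\lambda$, the partial quotients of $\alpha$ are unbounded along both even and odd indices. So on each side of $\alpha$ there is a sequence of convergents with $q^2|\alpha-m/q|\to0$. These two sequences do not depend on $r$.

Define $\nu_\perp\in(0,\pi)$ by $4\sin^2(\nu_\perp/2)=\lambda/(1+r^2)$. By the Riemann–Lebesgue lemma, for almost every $r$, $\sin q\nu_\perp$ tends to zero along neither sequence.

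Combine this with Theorem 2(b), (15) and Fubini's theorem. For almost every $(r,\lambda)$, there are infinitely many fractions on the twist side such that $G(t,\pi/2q)\ne0$, $qt\to0$, and $|\sin q\nu_\perp|$ is bounded below.

For each of them, Proposition D.3(a) at $\varepsilon=0$ gives a cycle of amplitude $O(t)$. It passes through an isolated fixed point $\xi_*$ of $T_0^q$ of index one. Along this cycle $\mathsf l=\lambda^*+O(t)$. The product of the $q$ limiting matrices $\mathsf F$ therefore has trace $2\cos q\nu_\perp+O(qt)$.

Fix one such cycle inside the given neighborhood, with this trace in $(-2,2)$.

*Step 2: continuation.* Take $\xi$ near $\xi_*$ and $\mathbf R=(R_0,\dots,R_{q-1})$ near $0\in\mathbb R^q$. Run the signal recursion for $q$ steps from $\xi$, using the values $\max(R_k,0)$, and call the result $\xi'$. Freeze the coefficients $\mathsf l$ and $\mathsf n$ met along the way, and extend them periodically.

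For large $d$, the product $\mathsf M$ of the $q$ matrices $\mathsf F$ has determinant $\beta^q$. The trace of $\beta^{-q/2}\mathsf M$ lies in a fixed compact subset of $(-2,2)$. Hence $\|\mathsf M^n\|\le C\beta^{qn/2}$, uniformly.

The frozen recursion for $\Sigma$ thus has a unique $q$-periodic solution. This solution is positive semidefinite and continuous in $(\xi,\mathbf R)$. Its size is $o(\varepsilon)/(1-\beta^q)=o(1)$. Let $\mathbf R'$ list its $(1,1)$ entries.

As $d\to\infty$, the map $(\xi,\mathbf R)\mapsto(\xi',\mathbf R')$ converges uniformly. The limit has second component $0$, and its first component equals $T_0^q$ at $\mathbf R=0$. So $(\xi_*,0)$ is an isolated fixed point of the limit, of index one.

By stability of the index, the map has a fixed point for all large $d$, and these fixed points can be chosen to converge to $(\xi_*,0)$. At such a point $\mathbf R=\mathbf R'\ge0$, so the frozen coefficients are the true ones. This is a nonconstant periodic orbit of the drift recursion in the given neighborhood. ∎
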